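# Minimax rates for distinguishing additive from proportional subdistribution hazards with clustered data

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest detectable departure from the marginal additive subdistribution hazards model is determined when the alternative is a proportional subdistribution hazards model with an $s$-Hölder baseline. We consider $n$ clusters of size $m$, with bounded time-independent covariates, hazards bounded away from zero and infinity, covariate-independent censoring, and square-integrable densities for pairs of event times. The covariate law enters through a single index $q\in[2,\infty]$, and the minimax separation rate in $L^2$ is
$$\max\left\{n^{-1/2},\ g_n(nmg_n)^{-2s/(4s+1)}\right\},\qquad g_n=n^{-1/(2q)}.$$
For bounded clusters, this rate is parametric exactly when $s\ge(q-1)/2$. A binary treatment gives $q=\infty$, and the rate is then parametric exactly when $m\gtrsim n^{1/(4s)}$. We construct a test that attains the rate when $s$ and $q$ are known. We also show that the additivity checks of Chen, Esserman and Li miss it by a power of $n$, for every $s$, $q$ and $m$.

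## 1 Introduction

Regression analysis of a cumulative incidence function requires a scale on which covariate effects are taken to be constant. Fine and Gray (1999) used the ratio of subdistribution hazards, and Zhou et al. (2012) extended their model to clustered data. Chen, Esserman and Li (2021) used the difference, and supplied goodness-of-fit tests based on cumulative residuals. They studied power by simulating from a proportional model, and read large $p$-values in the STRIDE trial as support for additivity. This raises two questions. How far from additivity can a proportional model be and still pass these checks? How much better can any test do?

Existing checks of additive hazards are either general or directed. General checks include those of Yuen and Burke (1997) and Yin (2007), the latter following Lin, Wei and Ying (1993). Gandy and Jensen (2005) directed a test of Aalen's model against Cox's model, and Martinussen, Aalen and Scheike (2008) gave an encompassing test for the same pair. These papers derive limiting distributions; we know of no minimax rate for separating the two models, even for independent survival data. Against unrestricted $s$-smooth alternatives, the classical rate is $n^{-2s/(4s+1)}$ (Ingster, 1987). Cumulative statistics are known to be insensitive to oscillating alternatives in that setting (Ingster and Suslina, 2003).

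In this article, we find the rate for time-independent covariates under conditions (R1)–(R3) below. A proportional model departs from additivity through curvature in the covariates and through variation of its effect over time. Curvature can be detected at rate $n^{-1/2}$. Keeping it below that level restricts the regression coefficient, by an amount that depends on the covariate law, and this limits the time variation that can be hidden. Large clusters reveal fine detail in time, but a shared frailty can conceal curvature however large they are. For a binary treatment and a Lipschitz baseline, detection at distance $d$ takes of order $d^{-5/2}$ bounded clusters, or $d^{-2}$ sufficiently large ones. The additivity checks of Chen et al. need at least of order $d^{-4}$ in either case.

Section 2 defines the models and the index $q$. Section 3 gives the lower bound and a test attaining it. Section 4 treats the cumulative residual checks, Section 5 works out common designs, and Section 6 discusses limitations. Proofs are in the Appendix.

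## 2 Marginal additive and proportional subdistribution hazards models

There are $n$ independent and identically distributed clusters of size $m=m_n\ge1$, where $m_n$ is an arbitrary sequence. Member $j$ of cluster $i$ has covariate $X_{ij}\in\mathbb R^p$, failure time $T_{ij}$, cause $\epsilon_{ij}$ and censoring time $C_{ij}\le1$. We observe $X_{ij}$, $Z_{ij}=T_{ij}\wedge C_{ij}$ and $\zeta_{ij}=\mathbb I(T_{ij}\le C_{ij})\epsilon_{ij}$. Cause 1 is of interest. Write
$$N_{ij}(t)=\mathbb I(Z_{ij}\le t,\zeta_{ij}=1),\qquad \lambda(t\mid x)=-\partial_t\log\{1-\mathbb P(T\le t,\epsilon=1\mid X=x)\}.$$

Fix $s,\Gamma>0$ and a law $H$ with compact support and nonsingular covariance $\Sigma$. Fix also a constant $B$, sufficiently large in terms of these. We assume the following.

- **(R1)** Members have a common marginal law, with $X\sim H$, and $B^{-1}\le\lambda(t\mid x)\le B$ for $t\in[0,1]$ and $x$ in the support of $H$.
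- **(R2)** $C$ is independent of $(X,T,\epsilon)$, the law of $T$ is continuous, and $\mathbb P(Z=1)\ge B^{-1}$.
- **(R3)** For $j\ne l$, the measure $\mathbb E\{\mathrm dN_{ij}(t)\,\mathrm dN_{il}(u)\}$ has a density on $[0,1]^2$ with $L^2$ norm at most $B$.

Within-cluster dependence is otherwise arbitrary. Condition (R3) holds, for example, when members are independent given a frailty and their conditional event densities are bounded by $B^{1/2}$. Constants implied by $\lesssim$ and $\asymp$ depend only on $(H,s,\Gamma,B)$, and $\|\cdot\|$ is the norm of $L^2(\mathrm dt\times H)$.

Among the laws satisfying (R1)–(R3), define
$$\mathcal P_{\rm add}:\ \lambda(t\mid x)=\lambda_0(t)+\beta'x,\qquad\quad \mathcal P_{\rm prop}:\ \lambda(t\mid x)=\lambda_0(t)e^{\gamma'x}.$$
In $\mathcal P_{\rm prop}$ we require that $|\gamma|\le\Gamma$ and that $\lambda_0$ have Hölder norm of order $s$ at most $B$. No smoothness is required in $\mathcal P_{\rm add}$. The distance from additivity is
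$$d(P)=\inf_{a(\cdot),\,\beta}\|\lambda(t\mid x)-a(t)-\beta'x\|.$$

Let $\ell_\gamma(x)=a_\gamma+b_\gamma'x$ be the $L^2(H)$ projection of $e^{\gamma'x}$ onto affine functions. Put
$$e_\gamma(x)=e^{\gamma'x}-\ell_\gamma(x),\qquad c(\gamma)=\|e_\gamma\|,\qquad r=\Big\|\lambda_0-\int_0^1\lambda_0\Big\|.$$
If $c(\gamma)=0$ for some $0<|\gamma|\le\Gamma$, we say that $H$ has *curvature index* $q=\infty$. Otherwise the index is defined by part (b) below.

**Proposition 1.**

(a) *On $\mathcal P_{\rm prop}$, we have $|b_\gamma|\asymp|\gamma|$ and $d(P)\asymp c(\gamma)+|\gamma|r$.*

(b) *If $c(\gamma)>0$ whenever $0<|\gamma|\le\Gamma$, there is a rational $q\ge2$ such that $\min_{|\gamma|=u}c(\gamma)\asymp u^q$ for $0<u\le\Gamma$.*

(c) *If some covariate is binary, then $q=\infty$. If the support of $H$ has nonempty interior, or if $p=1$ and it has at least three points, then $q=2$. If $X=(X_1,X_1^2,\dots,X_1^p)'$ and the support of $X_1$ contains an interval, then $p+1\le q<\infty$, with $q=4$ when $p=2$.*

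The proof is in Appendix A1.

## 3 The optimal separation rate

With $1/\infty=0$, define
$$g_n=n^{-1/(2q)},\qquad \rho_n=\max\left\{n^{-1/2},\ g_n(nmg_n)^{-2s/(4s+1)}\right\}.\tag{1}$$
Thus $g_n$ is the order of the largest coefficient whose curvature is $O(n^{-1/2})$.

### 3.1 A lower bound for all tests

**Theorem 1.** *Under (R1)–(R3), let $0<\delta_n=o(\rho_n)$. Then*
$$\inf_{\text{tests}}\Big\{\sup_{P\in\mathcal P_{\rm add}}P(\text{reject})+\sup_{P\in\mathcal P_{\rm prop},\,d(P)\ge\delta_n}P(\text{accept})\Big\}\longrightarrow1.$$

The proof, in Appendix A2, uses cluster-level covariates and a two-point frailty. As in the simulation design of Chen et al., the frailty enters the cumulative incidence function linearly. It conceals the curvature, while a baseline built from Ingster's random signs, present under both hypotheses, conceals the time variation.

### 3.2 A test attaining the bound

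Take four disjoint groups $I_1,\dots,I_4$ of $n'=\lfloor n/4\rfloor$ clusters. Let $\hat G_\iota$ be the Kaplan–Meier estimator of $G(t)=\mathbb P(C\ge t)$ from group $\iota$. Define the weighted risk-set average and the event average
$$\hat S_\iota[a](t)=\frac1{n'm}\sum_{i\in I_\iota}\sum_j\Big\{\mathbb I(Z_{ij}\ge t)+\mathbb I(Z_{ij}<t,\zeta_{ij}\ge2)\frac{\hat G_\iota(t)}{\hat G_\iota(Z_{ij})}\Big\}a(X_{ij}),$$
$$\hat E_\iota h=\frac1{n'm}\sum_{i\in I_\iota}\sum_j\int_0^1h(t,X_{ij})\,\mathrm dN_{ij}(t).$$
Let $\hat\gamma$ maximize the Fine–Gray criterion $L(u)=\hat E_1\{u'x-\log\hat S_1[e^{u'x}](t)\}$ over $|u|\le\Gamma$. Write $\hat\theta(x)=e^{\hat\gamma'x}$, $z=(1,x')'$ and $\hat Q=\hat S_2[zz']$.

The first component measures curvature. It is a sample-split version of the directed test of Gandy and Jensen (2005):
$$\hat h(t,x)=\hat\theta(x)-z'\hat Q^{-1}(t)\hat S_2[z\hat\theta](t),\qquad D_1=\hat E_3\hat h,\qquad R_1=\hat E_3\hat h^2,\qquad v_1=\frac1n.$$

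The second component correlates the estimated baseline with the estimated time-varying additive effect. Put $k=\lceil(g_n/\rho_n)^{1/s}\rceil$. Let $\mathcal V_k$ consist of the functions with integral zero that are polynomials of degree at most $\lfloor s\rfloor$ on each of $k$ equal subintervals of $[0,1]$. For an orthonormal basis $\{\phi_l\}$ of $\mathcal V_k$, set
$$\hat w_\iota=\sum_l\phi_l\,\hat E_\iota\big\{\phi_l/\hat S_2[\hat\theta]\big\}\quad(\iota=3,4),\qquad \hat b=\sum_l\phi_l\,\hat E_4\big\{\phi_l\,(\hat Q^{-1}z)_{-1}\big\},$$
where the subscript $-1$ deletes the intercept coordinate. Define
$$D_2=\int_0^1\hat w_3\hat b,\qquad R_2=\int_0^1\hat w_3\hat w_4,\qquad v_2=\frac1n+\frac{\sqrt k}{nm}.$$
Testing against a product of fitted main effects goes back to Tukey (1949). For independent observations, the trade-off between learning a direction and testing along it is the one found by Gerber and Polyanskiy (2022) in likelihood-free testing.

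With $R^+=\max(R,0)$, the test statistic is
$$\mathcal T=\max_{a=1,2}\frac{|D_a|}{(R_a^+/n)^{1/2}+v_a},$$
taken to be zero if an inverse does not exist.

**Theorem 2.** *Under (R1)–(R3), for each $\alpha\in(0,1)$ there is a constant $K$ such that*
$$\limsup_n\sup_{P\in\mathcal P_{\rm add}}P(\mathcal T>K)\le\alpha.$$
*If $P_n\in\mathcal P_{\rm prop}$ and $d(P_n)/\rho_n\to\infty$, then $P_n(\mathcal T>K)\to1$.*

The proof is in Appendix A3. Theorems 1 and 2 together show that $\rho_n$ is the minimax separation rate.

If (R3) is dropped, the minimax rate is (1) with $m$ replaced by 1. For the upper bound, use one member of each cluster. For the lower bound, make all members identical.

## 4 Model checking via cumulative residuals

Our examples have $C\equiv1$. All censoring weights then equal one, and the checks of Chen et al. take the following form.

Let $Y_{ij}(t)=1-N_{ij}(t-)$, and let $\hat a(t)$ and $\hat X(t)$ be the $Y$-weighted means of $a(X_{ij})$ and $X_{ij}$. Put
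$$A[a](t)=\frac1{nm}\sum_{i,j}\int_0^tY_{ij}\{a(X_{ij})-\hat a\}(X_{ij}-\hat X)'\,\mathrm du.$$
The least squares fit and its residuals are
$$\hat\beta=A[x](1)^{-1}\frac1{nm}\sum_{i,j}\int_0^1(X_{ij}-\hat X)\,\mathrm dN_{ij},\qquad \mathrm d\hat\Lambda_0=\frac{\sum\mathrm dN_{ij}}{\sum Y_{ij}}-\hat\beta'\hat X\,\mathrm dt,$$
$$\mathrm d\hat M_{ij}=\mathrm dN_{ij}-Y_{ij}(\mathrm d\hat\Lambda_0+\hat\beta'X_{ij}\,\mathrm dt).$$
Write $V_i[a](t)=m^{-1}\sum_j\int_0^t\{a(X_{ij})-\hat a\}\,\mathrm d\hat M_{ij}$ and $\hat\Omega=n^{-1}\sum_iV_i[x](1)V_i[x](1)'$. With independent standard normal multipliers $\xi_i$, the normalized residual process and its perturbed version are
$$W[a](t)=n^{-1/2}\sum_iV_i[a](t),$$
$$\hat W[a](t)=n^{-1/2}\sum_i\xi_i\big\{V_i[a](t)-A[a](t)A[x](1)^{-1}V_i[x](1)\big\}.$$

The additivity statistics are
$$\mathcal S_l=\sup_t(\hat\Omega^{-1})_{ll}^{1/2}|W[x_l](t)|,\qquad \mathcal S_{\rm all}=\sup_t\sum_l(\hat\Omega^{-1})_{ll}^{1/2}|W[x_l](t)|.$$
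The same class contains the omnibus statistic $\sup_{t,x_0}|W[\mathbb I(x\le x_0)](t)|$ and the functional form statistics $\sup_{x_0}|W[\mathbb I(x_l\le x_0)](1)|$. Each $p$-value is the conditional probability that the perturbed statistic exceeds the observed one.

**Theorem 3.** *Let $\tilde\rho_n=n^{-(s+1/q)/(2s+2)}$ and $0<\delta_n=o(\tilde\rho_n)$. For every sequence $m_n$, there are laws $P_n\in\mathcal P_{\rm prop}$, with $C\equiv1$ and $d(P_n)\ge\delta_n$ for large $n$, under which the $p$-values of $\mathcal S_l$, $\mathcal S_{\rm all}$ and the omnibus statistic are asymptotically uniform. The same holds for a functional form statistic, provided that it does not tend to zero in probability along a subsequence.*

The proviso excludes cases such as a binary covariate, whose functional form statistic vanishes identically. The proof, in Appendix A4, rests on the fact that changing a proportional baseline preserves the order of the primary events.

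When $m=1$, we have $\rho_n=n^{-e}$ with
$$e=\min\Big\{\frac12,\ \frac{4s+(2s+1)/q}{8s+2}\Big\}.\tag{2}$$
Both entries exceed $(s+1/q)/(2s+2)$. For the second, this reduces to $(1-2s)/q<3$. Since $\rho_n$ is nonincreasing in $m$, the ratio $\tilde\rho_n/\rho_n$ always grows at least as a power of $n$.

## 5 Consequences for common designs

By (1), the optimal rate is of order $n^{-1/2}$ if and only if
$$m\gtrsim n^{\{1-(2s+1)/q\}/(4s)}.$$
For bounded clusters, this means $s\ge(q-1)/2$. The table gives the rates for a Lipschitz baseline.

| Covariates | $q$ | Optimal rate, bounded $m$ | Cluster size needed for $n^{-1/2}$ | Lower bound $\tilde\rho_n$ for the residual checks |
|---|---|---|---|---|
| One covariate with at least three values | $2$ | $n^{-1/2}$ | $1$ | $n^{-3/8}$ |
| A uniform covariate and its square | $4$ | $n^{-19/40}$ | $n^{1/16}$ | $n^{-5/16}$ |
| Any set containing a binary covariate | $\infty$ | $n^{-2/5}$ | $n^{1/4}$ | $n^{-1/4}$ |

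When $q=2$, the exponent (2) is $(10s+1)/(16s+4)$ for $s<1/2$, and $1/2$ otherwise. A single test, using histograms with $\lceil\sqrt n\rceil$ bins, is then rate optimal for every $s\ge1/2$. It also attains $n^{-1/2}$ over baselines of uniformly bounded variation. Indeed, the proof of Theorem 2 uses smoothness only through the squared approximation error, which is $O(1/k)$ for such baselines.

A two-arm trial such as STRIDE has the covariate structure of the last row. There, a curvature check cannot restrict the treatment effect, and large clusters are needed for the parametric rate.

## 6 Discussion

The checks of Chen et al. can be improved by a power of the number of clusters against proportional alternatives, and Theorem 1 gives the limit of that improvement. The limit depends on which covariates are in the model: including a squared term raises the smoothness needed for the parametric rate with bounded clusters from $1/2$ to $3/2$.

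Several limitations remain. First, the results concern rates. We show that a critical value exists, but do not give a finite-sample calibration or a numerical study. Second, the choice of $k$ uses $s$ and $q$, and adaptation is established only in the case described in Section 5. Third, the lower bound uses cluster-level covariates, so faster rates may be possible when treatment is randomized within large clusters. Finally, time-dependent covariates, unequal cluster sizes and covariate-dependent censoring are not covered.

## Appendix

### A1 Proof of Proposition 1

(a) Since $e_\gamma$ is orthogonal to affine functions,
$$d(P)^2=c(\gamma)^2\int_0^1\lambda_0^2+r^2\,b_\gamma'\Sigma b_\gamma.$$
By (R1), $\lambda_0\asymp1$. Also $\Sigma b_\gamma=\operatorname{Cov}(X,e^{\gamma'X})$, so $|b_\gamma|\lesssim|\gamma|$. For an independent copy $\tilde X$ of $X$,
$$2\gamma'\Sigma b_\gamma=\mathbb E\{(\gamma'X-\gamma'\tilde X)(e^{\gamma'X}-e^{\gamma'\tilde X})\}\gtrsim|\gamma|^2.$$
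Hence $|b_\gamma|\asymp|\gamma|$, and (a) follows.

(b) The function $c^2$ is analytic on $\mathbb R^p$. Therefore $u\mapsto\min_{|\gamma|=u}c(\gamma)$, on $(0,\Gamma]$, is definable in the real field with restricted analytic functions. Every positive function so definable is asymptotic at zero to a positive multiple of a rational power (van den Dries, 1986). Continuity and positivity extend the comparison to all of $(0,\Gamma]$. Finally,
$$c(\gamma)=\tfrac12\operatorname{dist}_{L^2(H)}\{(\gamma'x)^2,\ \text{affine functions}\}+O(|\gamma|^3),\tag{3}$$
so $q\ge2$.

(c) Any function of a binary coordinate is affine, which gives $q=\infty$. In the next two cases, neither $e^{\gamma'x}$ nor $(\gamma'x)^2$ is affine on the support when $\gamma\ne0$. Thus (3) gives $q=2$.

In the polynomial case, $q<\infty$ because the exponential of a nonconstant polynomial is not a polynomial. Taking $\gamma=(u,0,\dots,0)'$ gives $q\ge p+1$. For $p=2$, put $\varrho=|\gamma_1|+|\gamma_2|^{1/2}$. Modulo quadratic polynomials, $e^{\gamma_1x+\gamma_2x^2}=A_3x^3+A_4x^4+O(\varrho^5)$, where
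$$A_3=\gamma_1^3/6+\gamma_1\gamma_2,\qquad A_4=\gamma_1^4/24+\gamma_1^2\gamma_2/2+\gamma_2^2/2.$$
These vanish together only at $\gamma=0$. Weighted homogeneity gives $|A_3|/\varrho^3+|A_4|/\varrho^4\gtrsim1$. Since $x^3$ and $x^4$ are linearly independent modulo quadratics, $c(\gamma)\gtrsim\varrho^4\gtrsim|\gamma|^4$ near zero. This order is attained on $\gamma_2=-\gamma_1^2/6$. ∎

### A2 Proof of Theorem 1

Write $\mathrm{Hel}^2(p,\tilde p)=\int(\sqrt p-\sqrt{\tilde p})^2$.

**Lemma 1.** *For $i\le J$, $\sigma=\pm1$ and $u\in[0,1]$, let $p^u_{i\sigma}$ be densities with respect to a probability measure, affine in $u$ with derivative $\dot p_{i\sigma}$. Suppose that $r\le1\le k$ and that, uniformly,*
$$p^u_{i\sigma}\asymp1,\qquad|p^u_{i+}-p^u_{i-}|\lesssim r,\qquad|\dot p_{i\sigma}|\lesssim gr,\qquad|\dot p_{i+}+\dot p_{i-}|\lesssim gr^2/k.$$
*Then $p^u=\frac12\prod_ip^u_{i+}+\frac12\prod_ip^u_{i-}$ satisfies $\mathrm{Hel}^2(p^0,p^1)\lesssim g^2r^4\{J(J-1)+J/k^2\}$.*

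*Proof.* The squared distance is at most one quarter of the largest Fisher information of the family $p^u$. For $J=1$, the last hypothesis gives the result.

For $J\ge2$, define
$$a_i=\frac12\Big(\frac{\dot p_{i+}}{p^u_{i+}}+\frac{\dot p_{i-}}{p^u_{i-}}\Big),\qquad o_i=\frac12\Big(\frac{\dot p_{i+}}{p^u_{i+}}-\frac{\dot p_{i-}}{p^u_{i-}}\Big),\qquad \mathcal L=\frac12\sum_i\log\frac{p^u_{i+}}{p^u_{i-}}.$$
The score of $p^u$ is $\sum a_i+\tanh(\mathcal L)\sum o_i$. The hypotheses give $|a_i|\lesssim gr^2$ and $|o_i|\lesssim gr$.

Condition on $\sigma$, so that the observations are independent. Since $\mathbb E(a_i+\sigma o_i)=0$, we have $|\mathbb Eo_i|\lesssim gr^2$. Each summand of $\mathcal L$ is $O(r)$. Its mean is $O(r^2)$, being half a Kullback–Leibler divergence up to sign. Fourth moments of independent sums now give
$$\Big\|\sum(o_i-\mathbb Eo_i)\Big\|_{L^4}\lesssim\sqrt J\,gr,\qquad\|\tanh\mathcal L\|_{L^4}\lesssim\min(1,\sqrt Jr+Jr^2)\lesssim\sqrt Jr.$$
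By Hölder's inequality and $|\tanh|\le1$, the score has $L^2$ norm $O(Jgr^2)$. Finally, $J^2\le2J(J-1)$. ∎

**Construction.** We describe a member by $U\in[0,1]\cup\{\infty\}$. If $U\le1$, set $(T,\epsilon)=(U,1)$. Otherwise set $\epsilon=2$ and draw $T$ independently and uniformly on $[0,2]$. Take $C\equiv1$. It suffices to compare laws of the variables $(X,U)$. Densities of $U$ refer to Lebesgue measure plus a unit mass at $\infty$.

Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Divide $[0,1]$ into $k$ equal bins. For $\sigma\in\{\pm1\}^k$, let $\psi_\sigma(t)=\sigma_l\psi(kt-l+1)$ on bin $l$. Write $\psi_+$ when all signs are positive, and put $\Psi(t)=\int_0^t\psi_+$. Then $|\Psi|\lesssim1/k$, and $\Psi$ vanishes at the bin endpoints. Define
$$f(h,v;t)=\{h+v\psi_+(t)\}e^{-ht-v\Psi(t)},\qquad f(h,v;\infty)=e^{-h}.$$
The hazard $h+v\psi_\sigma$ has density $f(h,\sigma_lv;t)$ on bin $l$. We abbreviate this density to $f(h,\sigma v)$. Its mass in each bin does not depend on $v$ or $\sigma$. For $h$ in a fixed compact subset of $(0,\infty)$ and $|v|$ small, there is a $\kappa>0$ such that
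$$4\kappa\le f\lesssim1,\qquad|\partial_hf|+|\partial_vf|+|\partial_h\partial_vf|\lesssim1,\qquad|\partial_v^2f|\lesssim1/k.\tag{4}$$

Let $\theta=e^{\gamma'x}$ and
$$\Delta_\sigma=C_0^{-1}\int_0^1\partial_hf(\ell_\gamma+ue_\gamma,\sigma r)\,\mathrm du,$$
where the constant $C_0$ makes $|\Delta_\sigma|\le\kappa$. This function has total integral zero, its bin integrals do not depend on $\sigma$, and
$$f(\theta,\sigma r)-C_0e_\gamma\Delta_\sigma=f(\ell_\gamma,\sigma r).$$

Give each cluster a common covariate $X\sim H$ and a frailty $\nu=\pm1$. Given these, its members are independent. Consider three laws.

| Law | Density given $(X,\nu)$ | $\mathbb E(\nu\mid X)$ | Marginal hazard |
|---|---|---|---|
| $P^{\rm add}_\sigma$ | $f(\theta,\sigma r)+\nu\Delta_\sigma$ | $-C_0e_\gamma(X)$ | $\ell_\gamma+r\psi_\sigma$ |
| $P^{\rm mid}_\sigma$ | $f(\theta,\sigma r)+\nu\Delta_\sigma$ | $0$ | $\theta+r\psi_\sigma$ |
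| $P^{\rm prop}_\sigma$ | $f(\theta,\sigma r\theta)+\nu\Delta_\sigma$ | $0$ | $\theta(1+r\psi_\sigma)$ |

When $rk^s$ and $\sup|e_\gamma|$ are small, the first law is in $\mathcal P_{\rm add}$ and the last is in $\mathcal P_{\rm prop}$. Here the supremum is over the support of $H$, and (R3) holds because the conditional densities are bounded. A bar will denote the $n$-cluster law averaged over uniform $\sigma$.

**First comparison.** The first two laws differ only in the distribution of $(X,\nu)$. The chi-squared divergence for this pair is $C_0^2c(\gamma)^2$ per cluster. Hence
$$\mathrm{Hel}^2(\bar P^{\rm add},\bar P^{\rm mid})\lesssim nc(\gamma)^2,\tag{5}$$
whatever the value of $m$.

**Second comparison.** Reveal all covariates and frailties, and the bin, or the point $\infty$, containing each $U_{ij}$. These variables have the same law under $\bar P^{\rm mid}$ and $\bar P^{\rm prop}$, and are independent of $\sigma$. Given them, different bins are independent.

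Within a bin, interpolate linearly between the two conditional densities, taken with respect to the uniform law on the bin. Their normalizing factors are of order one and depend on neither the sign nor the interpolation parameter. By (4) and $|\theta-1|\lesssim|\gamma|$, Lemma 1 applies with $g=|\gamma|$. Its last hypothesis holds because the derivative of $v\mapsto f(\theta,v)+f(\theta,-v)$ is $O(|v|/k)$.

Let $J_l$ be the number of members in bin $l$. Given the covariates and frailties, members are independent and each bin has probability $O(1/k)$. Thus $\mathbb E\sum_lJ_l(J_l-1)\lesssim(nm)^2/k$. Subadditivity of $\mathrm{Hel}^2$ over products yields
$$\mathrm{Hel}^2(\bar P^{\rm mid},\bar P^{\rm prop})\lesssim(nm)^2|\gamma|^2r^4/k.\tag{6}$$

**Choice of parameters.** Let $\eta=(\delta_n/\rho_n)^{1/3}\to0$. If $q<\infty$, let $\gamma$ minimize $c$ on the sphere $|\gamma|=\eta g_n$. If $q=\infty$, fix $\gamma$ with $0<|\gamma|\le\Gamma$ and $c(\gamma)=0$. In both cases,
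$$\eta g_n\lesssim|\gamma|\lesssim g_n,\qquad nc(\gamma)^2\to0,\qquad\sup|e_\gamma|\to0.\tag{7}$$

Suppose that the second term attains the maximum in (1). Take $k=\lceil(nmg_n)^{2/(4s+1)}\rceil$ and $r=\eta k^{-s}$. Then (5) tends to zero and (6) is $O(\eta^4)$. By Proposition 1, $d(P_\sigma^{\rm prop})\gtrsim\eta^2\rho_n$, which eventually exceeds $\delta_n$.

Suppose instead that $\rho_n=n^{-1/2}$. Take $k=1$, a small fixed $r>0$, and any $\gamma$ with $|\gamma|=\eta n^{-1/2}$. Use the conditional density
$$f(\theta,r\theta)+\nu\,\frac{f(\theta,r\theta)-f(1,r)}{C_0|\gamma|},$$
with $C_0$ large enough to make it positive. When $\mathbb E(\nu\mid X)=0$, the marginal model is proportional, with $d\gtrsim\eta n^{-1/2}$. When $\mathbb E(\nu\mid X)=-C_0|\gamma|$, it is additive, with $\beta=0$. The two $n$-cluster laws have $\mathrm{Hel}^2\lesssim\eta^2$.

In either case, a mixture of null laws and a mixture of $\delta_n$-separated alternatives have total variation distance tending to zero. ∎

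### A3 Proof of Theorem 2

All stochastic orders hold along an arbitrary sequence of laws in the stated class, and hence uniformly over it. Put
$$y(t,x)=G(t)\exp\Big\{-\int_0^t\lambda(u\mid x)\,\mathrm du\Big\},\qquad S[a](t)=\mathbb E\{y(t,X)a(t,X)\},\qquad Q=S[zz'].$$
Then $y\asymp1$, and the eigenvalues of $Q(t)$ are of order one.

**Lemma 2.** *For nonrandom $a(x)$ and $h(t,x)$,*
$$\sup_t|\hat S_\iota[a]-S[a]|=O_p(n^{-1/2}\|a\|),\qquad\mathbb E\hat E_\iota h=\int_0^1S[\lambda h],\qquad\operatorname{Var}(\hat E_\iota h)\lesssim\|h\|^2/n.$$
*On $\mathcal P_{\rm prop}$, moreover, $\hat\gamma-\gamma=O_p(n^{-1/2})$.*

*Proof.* We have $\mathbb E\{\mathrm dN(t)\mid X\}=y\lambda\,\mathrm dt$, and $N$ has at most one jump. By Jensen's inequality, a cluster average has second moment at most that of one member. This proves the claims about $\hat E_\iota$.

For independent and identically distributed pairs $(A_i,Z_i)$, symmetrization and Doob's inequality, applied after ordering the $Z_i$, give
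$$\mathbb E\sup_t\Big|\frac1{n'}\sum_i\big[A_i\mathbb I(Z_i<t)-\mathbb E\{A\,\mathbb I(Z<t)\}\big]\Big|\lesssim(\mathbb EA^2/n)^{1/2}.$$
Averaging over $j$ preserves this bound. With $G$ in place of $\hat G_\iota$, the average $\hat S_\iota[a]$ has mean $S[a]$, so the first claim holds in that case.

The same bound applies to the empirical distribution of $Z$ and to its censored subdistribution. By integration by parts and the Duhamel equation (Gill and Johansen, 1990), the Kaplan–Meier map is Lipschitz in these two functions, in supremum norm, when the fraction at risk is bounded below. Hence $\sup|\hat G_\iota-G|=O_p(n^{-1/2})$. Replacing $G$ by $\hat G_\iota$ therefore costs $O_p(n^{-1/2}\|a\|)$.

Finally, $-\nabla^2L(u)$ is an event average of risk-set covariance matrices with weights $e^{u'x}\asymp1$. By the first two claims, its eigenvalues are bounded below uniformly over $|u|\le\Gamma$, with probability tending to one. Also
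$$\nabla L(\gamma)=\hat E_1\{x-S[xe^{\gamma'x}]/S[e^{\gamma'x}]\}+O_p(n^{-1/2})=O_p(n^{-1/2}),$$
because the leading term has mean zero. Strong concavity gives the last claim. ∎

We use the following fact for both denominators. If $v\ge1/n$ and $R=\varrho^2+O_p(\varrho n^{-1/2}+v)$, then
$$\frac{(R^+/n)^{1/2}+v}{\varrho n^{-1/2}+v}\quad\text{and its reciprocal are }O_p(1).\tag{8}$$
Indeed, $\varrho^2/2-O_p(v)\le R\le2\varrho^2+O_p(v)$, and $(v/n)^{1/2}\le v$.

**Step 1: the curvature component.** Let $\hat c=c(\hat\gamma)$ and $h^\circ=e_{\hat\gamma}-z'Q^{-1}S[ze_{\hat\gamma}]$. Replacing $\hat\theta$ by $e_{\hat\gamma}$ does not change $\hat h$. Lemma 2, conditionally on $I_1$, therefore gives
$$\sup|\hat h-h^\circ|=O_p(\hat cn^{-1/2}).$$
For each $t$, both functions differ from $e_{\hat\gamma}$ by an affine function. So their $L^2(H)$ norms are at least $\hat c$. With probability tending to one, these norms are also $O(\hat c)$, and $\hat h$ is bounded.

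Apply Lemma 2 conditionally on $I_1$ and $I_2$, with $\varrho^2=\int S[\lambda\hat h^2]\asymp\hat c^2$. We obtain
$$R_1=\varrho^2+O_p(\varrho n^{-1/2}),\qquad D_1=\int_0^1S[\lambda h^\circ]+O_p(\hat cn^{-1/2}).$$
Under the null, $S[\lambda h^\circ]=0$ because $\lambda$ is affine in $x$. By (8), the first ratio in $\mathcal T$ is $O_p(1)$.

Under the alternative, $\lambda=\lambda_0\hat\theta+O_p(n^{-1/2})$ uniformly, and $S[\hat\theta h^\circ]=S[(h^\circ)^2]\gtrsim\hat c^2$. Also $\hat c=c(\gamma)+O_p(n^{-1/2})$. Hence the first ratio diverges in probability whenever $\sqrt n\,c(\gamma)\to\infty$.

**Step 2: variance of the second component.** Condition on $I_1$ and $I_2$. With probability tending to one, $\hat Q^{-1}$ and $1/\hat S_2[\hat\theta]$ are uniformly bounded. Each of $\hat w_3$, $\hat w_4$ and the coordinates of $\hat b$ then has the form $\sum_l\phi_l\hat E_\iota(\phi_la)$, with $a(t,x)$ bounded. Let $\Xi$ be its covariance operator on $\mathcal V_k$. Lemma 2 gives $\|\Xi\|_{\rm op}\lesssim1/n$.

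Let $\Pi$ be the orthogonal projection onto $\mathcal V_k$. Bounding a covariance by a second moment gives
$$0\preceq\Xi\preceq\frac1{n'}\,\Pi\Big(\frac1m\mathcal M+\frac1{m^2}\sum_{j\ne j'}\mathcal K_{jj'}\Big)\Pi.$$
Here $\mathcal M$ is multiplication by the bounded function $S[\lambda a^2]$. The kernel of $\mathcal K_{jj'}$ is dominated by a constant multiple of the density in (R3). Since $\dim\mathcal V_k\lesssim k$, the Hilbert–Schmidt norm satisfies $\|\Xi\|_{\rm HS}\lesssim v_2$.

For two independent elements with means $\mu_1,\mu_2$ and covariances $\Xi_1,\Xi_2$, the inner product has variance
$$\langle\mu_1,\Xi_2\mu_1\rangle+\langle\mu_2,\Xi_1\mu_2\rangle+\operatorname{tr}(\Xi_1\Xi_2).$$
The conditional means here are $\bar w=\Pi(S[\lambda]/\hat S_2[\hat\theta])$ and $\bar b=\Pi(\hat Q^{-1}S[z\lambda])_{-1}$. Therefore
$$R_2=\|\bar w\|^2+O_p(\|\bar w\|n^{-1/2}+v_2),\qquad D_2=\int_0^1\bar w\bar b+O_p\{(\|\bar w\|+\|\bar b\|)n^{-1/2}+v_2\}.\tag{9}$$

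**Step 3: level.** Under the null, $(Q^{-1}S[z\lambda])_{-1}=\beta$, and $\Pi$ annihilates constants. Hence $\|\bar b\|=O_p(n^{-1/2})$. By (8) and (9), the second ratio is $O_p(1)$. With Step 1, this proves the first assertion.

**Step 4: power.** By passing to subsequences and using Step 1, we may assume that $c(\gamma)=O(n^{-1/2})$. Proposition 1 then gives $|\gamma|=O(g_n)$ and $|\gamma|r/\rho_n\to\infty$. Put $r_n=\rho_n/g_n\le1$, so that $r/r_n\to\infty$ and $k\asymp r_n^{-1/s}$. Piecewise Taylor approximation gives, for large $n$,
$$\|\Pi\lambda_0\|^2\ge r^2-O(k^{-2s})\ge r^2/2.$$

Since $(Q^{-1}S[z\lambda])_{-1}=\lambda_0\{b_\gamma+O(c(\gamma))\}$, Lemma 2 gives
$$\|\bar w-\Pi\lambda_0\|+\|\bar b-b_\gamma\Pi\lambda_0\|=O_p(n^{-1/2}).$$
By (8) and (9), $D_2=b_\gamma\|\Pi\lambda_0\|^2+O_p(rn^{-1/2}+v_2)$, and its denominator is $O_p(rn^{-1/2}+v_2)$.

The leading term has order $|\gamma|r^2$. Its ratio to $rn^{-1/2}$ diverges, since $\rho_n\ge n^{-1/2}$. Its ratio to $g_nr_n^2$ also diverges. Finally, $g_nr_n^2\gtrsim v_2$, because $g_nr_n^2=\rho_n^2/g_n\ge1/n$ and, by (1), $r_n^{2+1/(2s)}\ge1/(nmg_n)$. Thus the second ratio diverges in probability. ∎

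### A4 Proof of Theorem 3

**Step 1: the laws.** Put $\eta=(\delta_n/\tilde\rho_n)^{1/3}$ and choose $\gamma$ as in (7). Start from $P^{\rm add}$ and $P^{\rm mid}$ of Appendix A2, with bump amplitude zero. Add $\nu^\circ\Delta^\circ$ to both conditional densities, where $\nu^\circ$ is a further independent fair sign for each cluster and
$$\Delta^\circ=0\ \text{ on }[0,\tfrac12),\qquad\Delta^\circ=\kappa\ \text{ on }[\tfrac12,1],\qquad\Delta^\circ(\infty)=-\kappa/2.$$
The marginal hazards remain $\ell_\gamma(x)$ and $\theta(x)$. By the argument for (5), the two samples can be coupled to agree with probability tending to one.

Now take $k=\lceil(\sqrt n\,g_n)^{1/(s+1)}\rceil$, $r=\eta k^{-s}$ and $\Lambda_*(t)=t+r\Psi(t)$. Obtain $P_n$ from $P^{\rm mid}$ by replacing every $U\le1$ with $\Lambda_*^{-1}(U)$. Its marginal hazard is $\theta(1+r\psi_+)$. For large $n$, we have $P_n\in\mathcal P_{\rm prop}$ and
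$$d(P_n)\gtrsim\eta^2g_n(\sqrt n\,g_n)^{-s/(s+1)}=\eta^2\tilde\rho_n,$$
so $d(P_n)\ge\delta_n$.

**Step 2: the limit under $P^{\rm add}$.** By passing to subsequences, assume that $1/m_n$ converges. The laws of one and of two members converge in total variation. The limiting hazard $\theta_\infty(x)$ is $1$ if $q<\infty$, and $\theta(x)$ otherwise.

Consider the functions of one member given by
$$\int_0^t\{a(X)-\tilde a(u)\}\{\mathrm dN(u)-Y(u)\,\mathrm d\Lambda(u)-Y(u)\beta'X\,\mathrm du\}.\tag{10}$$
Here $a$ is a coordinate or an orthant indicator, $\beta$ is bounded, and $\tilde a$ and $\Lambda$ have uniformly bounded supremum norm and variation. Each is a sum of a fixed number of products of $a(X)$, linear functions of $X$, and functions of $U$ of bounded variation. The class is thus bounded and has a finite uniform entropy integral. Cluster averages inherit the entropy bound by Jensen's inequality, and their covariances converge uniformly.

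We use the central limit theorem for triangular arrays of van der Vaart and Wellner (1996, Theorem 2.11.1). Under these entropy and covariance conditions, with an envelope satisfying Lindeberg's condition, the empirical process is asymptotically $L^2$-equicontinuous and converges to a tight Gaussian process. We apply it jointly to the cluster averages and their products with two independent sets of normal multipliers.

The estimates $\hat a$, $\hat\Lambda_0$, $\hat\beta$ and $A[a]$ converge uniformly in probability, by the same entropy bound and integration by parts. With probability tending to one, the final fraction at risk is bounded below, so the estimates lie in the class (10).

Let $W^\circ$ be $W$ with the true $(\Lambda_0,\beta)$ in the residuals. Since $\sum Y_{ij}\{a(X_{ij})-\hat a\}=0$ and $W[x](1)=0$,
$$W[a](t)=W^\circ[a](t)-A[a](t)A[x](1)^{-1}W^\circ[x](1),\qquad\sqrt n(\hat\beta-\beta)=A[x](1)^{-1}W^\circ[x](1).$$
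At the true $(\Lambda_0,\beta)$, the function (10) has mean zero for every $\tilde a$. Equicontinuity therefore allows the estimates to be replaced by their limits, in both $W^\circ$ and the perturbed processes. So $W$ and two perturbed versions converge jointly to three independent copies of a tight centered Gaussian process. Also $\hat\Omega$ converges to a matrix $\Omega$, and $\hat\beta=b_\gamma+O_p(n^{-1/2})=O_p(g_n)$.

**Step 3: nondegeneracy.** In the limiting law, the true residual satisfies
$$\mathbb E\{\mathrm dM(u)\mid X,\nu^\circ\}=\nu^\circ\Big\{\Delta^\circ(u)+\theta_\infty(X)\int_0^u\Delta^\circ\Big\}\,\mathrm du.$$
This vanishes before $1/2$ and has the sign of $\nu^\circ$ afterwards. Let $\bar x(u)$ be the limit of $\hat X(u)$. For any $v\ne0$, the mean $v'\bar x(u)$ stays a fixed distance below the essential supremum of $v'X$. Hence the conditional mean of $\int_0^tv'(X-\bar x)\,\mathrm dM$ is zero at $t=1/2$, and is nonzero with positive probability at $t=1$.

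The variance of a cluster average is at least that of this conditional mean, so $\Omega$ is nonsingular. Since $A[x](1/2)A[x](1)^{-1}$ has an invertible limit, each $W[x_l](1/2)$ has positive limiting variance. The omnibus statistic is also nondegenerate, because $W[x_l]=-\int W[\mathbb I(x_l\le x_0)]\,\mathrm dx_0$, with the integral taken over a bounded interval.

**Step 4: the time change.** Compare quantities at time $t$ under $P^{\rm mid}$ with those at time $\Lambda_*^{-1}(t)$ under $P_n$. The risk sets and all integrals against counting processes agree exactly.

Only the Lebesgue integrals of $Y_{ij}\{a(X_{ij})-\hat a\}(X_{ij}-\hat X)'$ change. With probability tending to one, these integrands have uniformly bounded supremum norm and variation. Since $\sup|\Lambda_*^{-1}(t)-t|\lesssim r/k$, integration by parts shows that each integral changes by $O(r/k)$.

It follows that $A[a]$ changes by $O(r/k)$, while $\hat\beta$ and every $V_i[a]$ change by $O(|\hat\beta|r/k)$, uniformly in $i$, $a$ and $t$. Also $n^{-1}\sum|\xi_i|$ and $n^{-1/2}\sum\xi_iV_i[x](1)$ are $O_p(1)$. Thus $W$, $\hat W$ and $\hat\Omega$ change by
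$$O_p(\sqrt n\,g_nr/k+r/k)=O_p(\eta).$$
Suprema over time are unaffected by reparametrization, and $\Lambda_*(1)=1$. Under $P_n$, therefore, each statistic and two perturbed versions converge to three independent variables with a common distribution function $F$.

A continuous seminorm of a tight centered Gaussian process has a continuous distribution unless it vanishes almost surely (Tsirel'son, 1975). So $F$ is continuous, by Step 3 or by the proviso in the theorem. The conditional distribution function $\hat F$ of the perturbed statistic satisfies $\mathbb E\hat F(u)\to F(u)$ and $\mathbb E\hat F(u)^2\to F(u)^2$. Hence $\hat F\to F$ uniformly in probability, and the $p$-value is asymptotically uniform. ∎

## References

Chen, X., Esserman, D. and Li, F. (2021). Competing risks regression for clustered survival data via the marginal additive subdistribution hazards model. arXiv:2109.06348.

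Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. *J. Amer. Statist. Assoc.* 94, 496–509.

Gandy, A. and Jensen, U. (2005). On goodness-of-fit tests for Aalen's additive risk model. *Scand. J. Statist.* 32, 425–445.

Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18, 1501–1555.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31, 333–337.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika* 80, 557–572.

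Martinussen, T., Aalen, O. O. and Scheike, T. H. (2008). The Mizon–Richard encompassing test for the Cox and Aalen additive hazards models. *Biometrics* 64, 164–171.

Tsirel'son, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20, 847–856.

Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* 5, 232–242.

van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15, 189–193.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Yin, G. (2007). Model checking for additive hazards model with multivariate survival data. *J. Multivariate Anal.* 98, 1018–1032.

Yuen, K. C. and Burke, M. D. (1997). A test of fit for a semiparametric additive risk model. *Biometrika* 84, 631–639.

Zhou, B., Fine, J., Latouche, A. and Labopin, M. (2012). Competing risks regression for clustered data. *Biostatistics* 13, 371–383.
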